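# How deep should a frugal network be? The size–depth curve of the travel maze problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the travel maze problem, a guest is carried through $L$ permutations of $n$ nodes. We ask how deep the *smallest* networks that solve this problem must be. All real weights and all feedforward architectures are allowed. For threshold neurons, the least size is $\Theta(nL)$. Every network within a factor $o(\log n/\log\log n)$ of this size has depth $\Omega(L)$, although a factor $O(\log^2 n)$ buys polylogarithmic depth. For rectifier (ReLU) neurons, the least size is $\Theta(L\sqrt{n\log n})$, and reaching it takes depth $Ln^{1/2+o(1)}$, far more than the length of the maze. We determine the least size of a rectifier network of depth $d$ within a factor $O(\log n)$ for all $d$ above a polylogarithmic bound. For $L<d\le Ln^{1/2-\varepsilon}$ it is $\Theta_\varepsilon(nL^2/d)$. The lower bounds are unconditional.

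## 1. Introduction

Kirdin, Sidorov and Zolotykh [1] illustrated Rosenblatt's first theorem [2] on the travel maze problem, which amounts to multiplying $L$ permutation matrices of order $n$. Their shallow network has $(n!)^L$ hidden neurons. Their deep network has $(2L-1)n^2$ elements and depth $L$. They asked whether these estimates are sharp, and how the depth should be chosen for a given problem.

Their example shows that a deep network can be frugal. It is natural to ask the converse: *must a frugal network be deep, and how deep?* Multiplication is associative, so depth about $\log L$ might be enough. The maze has $L$ stages, so depth beyond $L$ might be useless. The first guess turns out to be wrong for both standard types of neurons, and the second is wrong for rectifiers.

Two methods give lower bounds for networks of unrestricted depth. The first splits the input between two communicating parties [3, 4, 5]. It stops at order $L\log n$, because the parties can simply tell each other the positions of the guest. The second, due to Koiran [6], counts subfunctions. For rectifiers it stops at order $\sqrt{nL\log n}$, the square root of the information in a maze. Following a guest is also known as pointer chasing, and the number of communication rounds it needs is well studied [7, 8, 9]. These lower bounds are at most of order $n\log n$, however long the maze is.

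In this note, we show that the costs of successive stages add up, however the neurons are shared between them. The resulting least numbers of neurons are as follows. Here $c,C$ are absolute positive constants and $\varepsilon>0$ is fixed.

| Depth $d$ | Threshold neurons | Rectifier neurons |
|---|---|---|
| $C\log n\log L\le d\le cL$ | $\Omega\big(nL\frac{\log n}{\log\log n}\big)$, $O(nL\log^2n)$ | $\Omega(nL)$, $O(nL\log n)$ |
| $L<d\le Ln^{1/2-\varepsilon}$ | $\Theta(nL)$ | $\Theta(nL^2/d)$ |
| $d\ge CL\sqrt{n\log n}$ | $\Theta(nL)$ | $\Theta(L\sqrt{n\log n})$ |

## 2. Formal problem statement

A maze is a tuple $(\pi_1,\dots,\pi_L)\in S_n^L$. The network inputs are the entries of the permutation matrices: $x^{(i)}_{pr}=1$ if $\pi_i(p)=r$, and $0$ otherwise. The guest visits the nodes $v_0=1$ and $v_i=\pi_i(v_{i-1})$. A network *solves* the problem if, for every maze, it outputs $1$ when $v_L=1$ and $0$ otherwise. This is one of the $n^2$ outputs required in [1], so our lower bounds cover that problem too.

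Each neuron has an *argument* $s$, which is an arbitrary real affine function of the inputs and of the outputs of earlier neurons. A *threshold neuron* outputs $h(s)$, equal to $1$ for $s\ge0$ and to $0$ otherwise. A *rectifier* outputs $s_+=\max(s,0)$. The output neuron is a threshold neuron.

The *size* of a network is its number of neurons, not counting inputs. The *level* of a neuron is the largest number of neurons on a directed path ending at it. The *depth* is the largest level.

Let $N_{\rm thr}(d)$ be the least size of a solution of depth at most $d$ that uses only threshold neurons. Let $N_{\rm rect}(d)$ be the least size when both types are allowed. On a finite set of inputs, a threshold neuron is a linear combination of two rectifiers. So forbidding hidden threshold neurons changes $N_{\rm rect}$ by a factor of at most $2$.

Logarithms are binary. Throughout, $n$ and $L$ exceed sufficiently large absolute constants, and $o(1)$ refers to $n\to\infty$. No relation between $n$ and $L$ is assumed.

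## 3. Deep neural network solutions

Call an affine function of the inputs and of the neurons already built a *signal*. Signals cost no neurons. Any function of $\pi_i(p)$ is a signal, since $f(\pi_i(p))=\sum_r f(r)x^{(i)}_{pr}$. So is any function of $\pi_i^{-1}(p)$.

For an integer $s$, the difference $e(s)=h(s)-h(s-1)$ indicates $s=0$. If $j\in\{1,\dots,m\}$ and $W_1,\dots,W_m\in[0,U]$ are signals, then $3m$ neurons on two levels select

$$W_j=\sum_{i=1}^m\big(W_i-U+Ue(j-i)\big)_+ .\tag{1}$$

**Following the guest.** The formula $v_i=\sum_{r=1}^n r\,e(\pi_i^{-1}(r)-v_{i-1})$ passes one stage with $2n$ threshold neurons on one level. The output is $h(1-v_L)$.

**Packing a stage.** Rectifiers allow selection followed by digit extraction, as in [6, 10]. Fix integers $R\ge2$ and $1\le s\le n$, and put $k=\lceil\log_Rn\rceil$. Split the nodes into $\lceil n/s\rceil$ consecutive groups of $s$ nodes, the last possibly shorter. For each group, concatenate the $k$-digit base-$R$ expansions of the numbers $\pi_i(p)-1$. This gives an integer signal below $R^{ks}$.

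One level computes the group number $j=\sum_{t=0}^{\lceil n/s\rceil-1}h(v_{i-1}-1-ts)$, and (1) selects the integer of this group. The leading digit of an integer $0\le W<R^t$ is $\sum_{r=1}^{R-1}h(W-rR^{t-1})$. Subtracting its contribution and repeating, we obtain all digits on $ks$ levels. A second use of (1), with the index $v_{i-1}-(j-1)s$, selects $v_i$. The stage takes $ks+5$ levels and $O(n/s+Rks)$ neurons.

**Sorting.** Keep each permutation as two lists, its values and the values of its inverse. To compose $\sigma$ followed by $\tau$, form the pairs $(\sigma^{-1}(r),\tau(r))$. Sorting them by the first and by the second coordinate gives the two lists of the composition.

The sorting network of [11] has $O(n\log n)$ comparators and depth $O(\log n)$. In a comparator, one threshold neuron compares the keys. The numbers are then exchanged in constant depth, either by (1) with $O(1)$ neurons, or bit by bit with $O(\log n)$ threshold neurons. We arrange the $L-1$ compositions in a balanced tree.

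Thus we have the following estimates.

**Theorem 3.1.** *The travel maze problem is solved by:*

*(a) a threshold network of size $2nL+1$ and depth $L+1$;*

*(b) a rectifier network of size $O(L(n/s+Rks))$ and depth at most $L(ks+6)$;*

*(c) networks of depth $O(\log n\log L)$, of size $O(nL\log n)$ with rectifiers and $O(nL\log^2n)$ without them.*

## 4. Hiding the guest from a network

We will process a network piece by piece, shrinking the set of mazes so that the processed neurons become trivial. At the same time, the position of the guest further along the maze must stay free. This section shows that one such round uses up only a few stages.

The bookkeeping combines the thickness and projection argument of Raz and McKenzie [12] with the fixing of over-represented values from [13, 8]. Put $\delta=10^{-4}$ and $g=(n!)^2$.

### 4.1. States

Let $\ell=\lfloor(L-3)/8\rfloor$. Consider mazes that begin with the $4\ell+1$ stages

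$$a_0;\quad \beta_1,\alpha_1,\beta_1',\alpha_1';\quad\dots;\quad\beta_\ell,\alpha_\ell,\beta_\ell',\alpha_\ell' .$$

Each group of four stages is a *block*. Next comes a fixed permutation whose set of fixed points is $T=\{1,\dots,\lfloor n/2\rfloor\}$. Then come the inverses of the first $4\ell+1$ stages in reverse order, and finally identities. The answer is $1$ exactly when the guest is in $T$ after block $\ell$.

Write $a_i=(\alpha_i,\alpha_i')$, $b_i=(\beta_i,\beta_i')$, $a=(a_0,\dots,a_\ell)$ and $b=(b_1,\dots,b_\ell)$. Each network input depends only on $a$ or only on $b$.

A *state* $(j,A,B)$ consists of an integer $0\le j\le\ell$ and nonempty sets $A$, $B$ of values of $a$, $b$, with two properties.

1. The components $b_1,\dots,b_j$ are constant on $B$. Hence the position of the guest after block $j$ is a function $v(a)$ of $a$ alone.
2. Each *tail* $a_{>j}=(a_{j+1},\dots,a_\ell)$ that occurs in $A$ belongs to the same number of elements of $A$, and these elements have distinct values of $v(a)$.

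This number is the *thickness*. The state is *full* if its thickness is $\lceil0.9n\rceil$.

**On a full state the answer is not constant.** Indeed, fix $b$ and a tail. The remaining blocks then form a fixed permutation, so the guest can reach at least $0.9n$ nodes after block $\ell$. Some lie in $T$ and some do not.

Let $A_{>j}$ be the set of tails. Define two nonnegative deficiencies and the *expense* of the state:

$$D_A=\log\frac{g^{\ell-j}}{|A_{>j}|},\qquad D_B=\log\frac{g^{\ell-j}}{|B|},\qquad E=j+\frac{D_A}{\delta n}+\frac{D_B}{\delta n\log n}.$$

There is a full state of expense $0$. Take $j=0$, all $b$, all tails, and $\lceil0.9n\rceil$ permutations $a_0$ with distinct $a_0(1)$.

### 4.2. Three stages scatter the guest

The expense lets $b$ lose $\log n$ times more information than $a$. After such a loss, one stage of $b$ may confine the guest to $n^{1-\delta}$ nodes. Two stages of $b$, separated by a typical permutation, behave much better.

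Let $(\beta,\beta')$ have a distribution $\mu$ on $S_n^2$ with all probabilities at most $n^{\delta n}/g$. For $\alpha\in S_n$ put

$$F(\alpha)=\frac1n\sum_{v=1}^n\ \max_{|Z|\le24\delta n}\ \Pr_\mu\big[\beta'(\alpha(\beta(v)))\in Z\big].$$

The entropy of $\mu$ is at least $n((2-\delta)\log n-3)$. For every cyclic shift $s$, the $n$ pairs $(\beta(v),\beta'(v+s))$ determine $(\beta,\beta')$. By subadditivity, the entropy of $(\beta(v),\beta'(y))$, averaged over all $(v,y)$, is at least $(2-\delta)\log n-3$.

For given $(v,y)$, call a value of this pair *common* if its probability exceeds $1/n$. There are at most $n$ common values. If their total probability is $\rho_{vy}$, the entropy of the pair is at most $1+(2-\rho_{vy})\log n$. So the average of $\rho_{vy}$ is at most $\delta+4/\log n$.

Now let $v$ and $\alpha$ be uniform, independent of each other and of $(\beta,\beta')$. Put $y=\alpha(\beta(v))$. Then $(v,y)$ is uniform and independent of $(\beta,\beta')$. Hence the path from $v$ uses a common value with probability at most $\delta+4/\log n$.

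Let $r_{\alpha,v}(z)$ be the $\mu$-probability that the path uses an uncommon value and ends at $z$. To bound $\sum_z r_{\alpha,v}(z)^2$, take a second independent sample $(\tilde\beta,\tilde\beta')$. The two paths can end at the same node in two ways.

- If $\tilde\beta(v)=\beta(v)$, the second sample must repeat the uncommon value of the first. This has probability at most $1/n$.
- If $\tilde\beta(v)\ne\beta(v)$, then given $v$, both samples and $y$, the node $\alpha(\tilde\beta(v))$ is uniform on $n-1$ nodes. At most one of them leads to $\beta'(y)$.

Thus $\mathbb E_{\alpha,v}\sum_z r_{\alpha,v}(z)^2\le3/n$. By the Cauchy–Schwarz inequality,

$$\mathbb EF\le\delta+4/\log n+\sqrt{72\delta}\le0.1 .$$

Exchanging two values of $\alpha$ alters only two of the $n$ paths for each $(\beta,\beta')$, so it changes $F$ by at most $2/n$. Following Maurey [14], expose $\alpha(1),\dots,\alpha(n)$ in turn. The resulting martingale has increments at most $2/n$, and Azuma's inequality gives the following.

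**Lemma 4.1.** *The fraction of $\alpha\in S_n$ with $F(\alpha)>0.2$ is at most $\exp(-n/800)$.*

### 4.3. One round

We use quantiles to decide comparisons. Let $u$ be a real function on a finite set and $K$ a positive integer. The $K$-quantiles of $u$ cut the line into fewer than $2K$ *cells*, each a point or an open interval. Each open cell contains the value of $u$ for at most a fraction $1/K$ of the set. Call this partition the *$K$-grid* of $u$. The cells of two numbers determine their order, unless both lie in the same open cell.

The *data of a round* are:

- a full state $(j,A,B)$ of expense $E$;
- subsets $A_1\subseteq A$ and $B_1\subseteq B$ with $|A_1|\ge0.8|A|$ and $|B_1|\ge2^{-\lambda}|B|$;
- a function $\varphi$ on $A_1$ with at most $2^{\delta n/2}$ values;
- for each value of $\varphi$, a list of at most $n/\log^2n$ comparisons "$u(a)\ge w(b)$", with arbitrary real functions $u,w$.

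Assume that

$$E':=E+4+\frac{\lambda}{\delta n\log n}\le\ell.\tag{2}$$

We construct a full state inside $A_1\times B_1$ on which $\varphi$ and the listed comparisons are constant. At each step, $(j,A,B)$ denotes the current state.

*Step 1: thinning.* In passing to $A_1$, at least half of the tails lose at most $2/5$ of their elements. Keep these tails, with exactly $\lceil n/2\rceil$ elements each, and replace $B$ by $B_1$. Then $D_A$ grows by at most $1$ and $D_B$ by at most $\lambda$. The expense is at most $E'-3$.

*Step 2: skipping blocks.* We want two conditions to hold:

$$|A_{>j}|\ge2^{-\delta n}g\,|A_{>j+1}|,\qquad p:=\max_x\Pr_{b\in B}[b_{j+1}=x]\le n^{\delta n}/g.\tag{3}$$

If one fails, fix $b_{j+1}$ to its most frequent value. For each $t\in A_{>j+1}$, keep the elements of just one tail $(a_{j+1},t)$. These elements pass block $j+1$ by the same permutation, so their positions remain distinct. We get a state with index $j+1$ and the same thickness.

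Here $D_A$ drops by $\log(g|A_{>j+1}|/|A_{>j}|)\ge0$ and $D_B$ drops by $\log(gp)\ge0$. Since (3) failed, either the first drop exceeds $\delta n$ or the second exceeds $\delta n\log n$. So the expense does not grow. The index never exceeds the expense, which is at most $\ell-3$. Repetition therefore ends at a state that satisfies (3).

*Step 3: messages.* For each value of $\varphi$ and each comparison in its list, take the $n^2$-grid of $u$ on the elements of $A$ with that value. Let $M(a)$ consist of $\varphi(a)$ and the cells of the listed numbers $u(a)$. Given $\varphi(a)$, let $M'(b)$ consist of the cells of the listed numbers $w(b)$. Each message has at most $2^{\delta n/2}(2n^2)^{n/\log^2n}\le2^{\delta n}$ values.

Choose $(a,b)$ uniformly from $A\times B$. With probability at least $1-1/n$, no listed pair $u(a),w(b)$ shares an open cell. In that case the messages decide all listed comparisons.

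*Step 4: the next position is free.* Write $a_{j+1}=(\alpha,\alpha')$, $b_{j+1}=(\beta,\beta')$ and $t=a_{>j+1}$. The guest enters the stage $\alpha'$ at the node

$$z=\beta'(\alpha(\beta(v(a)))).$$

Partition $A$ into *classes* according to $(M,v,\alpha,t)$. Elements of a class have distinct $\alpha'$. By (3) and $|A|\ge\frac n2|A_{>j}|$, the number of classes is at most

$$2^{\delta n}\,n\cdot n!\,|A_{>j+1}|\le2^{2\delta n+1}|A|/n! .$$

Call a class *large* if it has at least $2^{-3\delta n}n!$ elements. Then $a$ lies in a large class with probability $1-o(1)$.

Let $Z(a)$ be the set of nodes at which $\alpha'$ takes fewer than $0.9n$ values within the class of $a$. Bregman's theorem [15] states that at most $\prod_x(r_x!)^{1/r_x}$ permutations send each node $x$ into a prescribed set of $r_x$ nodes. The quantity $(r!)^{1/r}$ is increasing and asymptotically proportional to $r$. So the class has at most $n!\,0.91^{|Z(a)|}\le n!\,2^{-|Z(a)|/8}$ elements. For a large class this gives $|Z(a)|\le24\delta n$.

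Apply Lemma 4.1 to the distribution of $b_{j+1}$, as (3) permits. At most $\exp(-n/800)\,g|A_{>j+1}|$ tails have $F(\alpha)>0.2$. By (3), they form a fraction $o(1)$ of $A_{>j}$.

Fix any other tail. Then $v$ is uniform on at least $n/2$ nodes and determines $a$, while $b$ is independent of $a$. The probability that the class is large and $z\in Z(a)$ is thus at most $2F(\alpha)\le0.4$. Altogether,

$$\Pr[z\in Z(a)]\le0.4+o(1).$$

*Step 5: the new state.* Label $a$ by $(M,v,\alpha)$, which has at most $\Lambda=2^{\delta n}n\cdot n!$ values. Given this label, label $b$ by $(M',\beta,\beta')$, which has at most $\Lambda'=2^{\delta n}g$ values. A pair of labels determines $z$. Let $A^*$ consist of the elements that have the first label and satisfy $z\notin Z(a)$. Let $B^*$ consist of the elements that have the second label.

For fixed $b$ there are at most $\Lambda$ sets $A^*$. So the event that $a\in A^*$ and $|A^*|<|A|/(10\Lambda)$ has probability at most $0.1$. Fixing $a$ instead, the event $|B^*|<|B|/(10\Lambda')$ has probability at most $0.1$. All our failure probabilities sum to $0.6+o(1)<1$. Hence some pair of labels decides all listed comparisons and has

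$$|A^*|\ge|A|/(10\Lambda),\qquad |B^*|\ge|B|/(10\Lambda').$$

The set $A^*$ is a union of classes with distinct $t$, each of size at most $n!$. So it contains at least $|A_{>j}|/(20\cdot2^{\delta n}g)$ values of $t$. In each of these classes, the new position $\alpha'(z)$ takes at least $\lceil0.9n\rceil$ values. Keep that many elements of the class, with distinct positions.

Together with $B^*$, this is a full state with index $j+1$. Each deficiency has grown by at most $\delta n+5$, so the expense has grown by at most $3$. Thus we have proved the following.

**Lemma 4.2.** *For any data of a round satisfying (2), there is a full state inside $A_1\times B_1$, of expense at most $E'$, on which $\varphi$ is constant and every comparison in its list has a constant outcome.*

## 5. The least number of neurons

Call a neuron *active* if its argument is nonnegative, and *frozen* if its activity is constant on the current set $A\times B$. List the neurons in order of level. A *batch* is a run of consecutive neurons in this list. A batch of $q\le\delta n/2$ neurons is *simple* if at least one of the following holds:

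(i) all its neurons are threshold neurons;

(ii) it meets $\Delta$ levels, where $q\Delta\le n$;

(iii) $q\le\sqrt{n\log n}$.

We show that one round freezes a simple batch. Suppose that all earlier neurons are frozen on a full state. By induction, each of their outputs has the form $u(a)+w(b)$. The argument of the $i$-th neuron of the batch is therefore

$$u_i(a)+w_i(b)+\sum_{r<i}c_{ir}y_r,$$

where the $y_r$ are the outputs within the batch. Replace $(w_1(b),\dots,w_q(b))$ by a free vector $w\in\mathbb R^q$, and let $\sigma(a,w)\in\{0,1\}^q$ be the pattern of activities. For fixed $a$, the vectors $w$ that give a prescribed pattern are described by $q$ linear inequalities, some strict. In particular, they form a convex set.

**Counting patterns.** Let $P(m)$ be the largest number of tuples $(\sigma(a^1,w),\dots,\sigma(a^m,w))$ that arise for fixed $a^1,\dots,a^m$ as $w$ varies. We bound it by the standard counts from [10, 16]. Recall that $s$ affine functions on $\mathbb R^q$ have at most $(s+1)^q$ patterns of nonnegativity.

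- In case (i), given the activities of the earlier neurons on all $m$ points, the next neuron compares $w_i$ with $m$ constants. So $P(m)\le(m+1)^q$.
- In case (ii), given the activities on the earlier levels, all arguments on the next level are affine in $w$. So $P(m)\le(mq+1)^{q\Delta}$.
- In case (iii), fewer than $2^q$ affine functions of $w$ can occur as arguments for each point. So $P(m)\le(m2^q+1)^q$.

Put $m=n^3$. In every case, $P(2m)\le n^{5n}$.

**Choosing a simplex.** We use a random sample and a triangulation, as in point location [17]. The $\epsilon$-net theorem [18] reads as follows. Suppose a family of events has at most $\Pi$ traces on any $2m$ points, and $m\ge8/\epsilon$. Then $m$ independent samples miss some event of probability above $\epsilon$ with probability at most $2\Pi\,2^{-\epsilon m/2}$.

Apply it to the sets $\{a\in A:\sigma(a,w)\ne\sigma(a,w')\}$, with $\Pi=n^{10n}$ and $\epsilon=1/(5n)$. We obtain $m$ points of $A$ such that any $w,w'$ with equal patterns on these points have equal patterns on all but a fraction $1/(5n)$ of $A$.

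At least $n^{-5n}|B|$ elements $b$ give the same patterns on the sample. Their vectors $w(b)$ lie in the convex set defined by the corresponding $mq$ inequalities. Tighten the strict inequalities slightly and add a bounding box. This gives a compact polytope that lies in the convex set, contains these finitely many vectors, and is defined by at most $n^4$ inequalities.

The polytope is a union of at most $n^{4q}$ simplices. To see this, cover its facets by induction on dimension and take cones from one of its points. So one simplex contains $w(b)$ for all $b$ in a set $B_1$ with $|B_1|\ge n^{-9n}|B|$.

This simplex has at most $q+1$ vertices, and they all agree on the sample. Hence they all give the same pattern for every $a$ in a set $A_1$ with $|A_1|\ge(1-q/(5n))|A|\ge0.8|A|$. By convexity, the whole simplex gives this pattern. Thus on $A_1\times B_1$ the pattern of the batch is a function $\varphi(a)$ with at most $2^q\le2^{\delta n/2}$ values.

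Lemma 4.2, with empty lists, now freezes the batch. The expense grows by at most $\kappa=4+9/\delta$.

**Counting batches.** Start from the state of expense $0$. If the network splits into at most $\ell/\kappa$ simple batches, we can freeze them all. The output is then constant on a full state, so the network errs on some maze. Therefore

$$\text{every partition of a solution into simple batches has more than }\ell/\kappa\text{ parts.}\tag{4}$$

Let the solution have size $N$ and depth at most $d$, and let $L$ be so large that $\ell\ge4\kappa$. Batches of type (iii) give $N=\Omega(L\sqrt{n\log n})$. For a threshold network, batches of type (i) give

$$N=\Omega(nL).\tag{5}$$

For type (ii), put $\Delta=\lceil4\kappa d/\ell\rceil$ and $q=\lfloor\delta n/(2\Delta)\rfloor$. If $q\ge1$, cut the list after every $\Delta$ levels and after every $q$ neurons. There are at most

$$d/\Delta+1+N/q\le\ell/(2\kappa)+N/q$$

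parts. By (4), $N>q\ell/(2\kappa)=\Omega(nL/\Delta)$. If $q=0$, then $nL/\Delta=O(L)$, and the same bound follows from type (iii). So $N=\Omega(\Psi(d))$, where

$$\Psi(d)=\max\Big\{nL\min(1,L/d),\ L\sqrt{n\log n}\Big\}.$$

**Matching networks.** For $d>L$, take $s=\lfloor(d/L-6)/k\rfloor$ in Theorem 3.1(b). If $s<1$, use (a) instead, which then has size $O(k\Psi(d))$.

- For $d\le Ln^{1/2-\varepsilon}$, take $R=\lceil n^\varepsilon\rceil$. Then $k=O_\varepsilon(1)$ and $Rks=O_\varepsilon(n/s)$, so the size is $O_\varepsilon(nL^2/d)$.
- For general $d>L$, take $R=2$ and cap $s$ at $\lceil\sqrt{n/\log n}\rceil$. The size is $O(\Psi(d)\log n)$. It is $O(L\sqrt{n\log n})$ once the cap is reached.

For $d\le L$, use (c). This completes the proof of the main result.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that $N_{\rm rect}(d)\ge c\,\Psi(d)$ for every $d$, and $N_{\rm rect}(d)\le C\,\Psi(d)\log n$ for every $d\ge C\log n\log L$. Moreover, for $0<\varepsilon<1/2$,*

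$$N_{\rm rect}(d)=\begin{cases}\Theta_\varepsilon(nL^2/d),&L<d\le Ln^{1/2-\varepsilon},\\[2pt] \Theta(L\sqrt{n\log n}),&d\ge CL\sqrt{n\log n}.\end{cases}$$

*In particular, solutions of size $O(L\sqrt{n\log n})$ have depth $\Omega(L\sqrt{n/\log n})$ as $n\to\infty$.*

**Example.** Let $L=n$. The deep network of [1] has about $2n^3$ elements. For fixed $0<\theta<1/2$, the smallest rectifier network of depth at most $n^{1+\theta}$ has $\Theta(n^{2-\theta})$ neurons. The gain from depth ends at $\Theta(n^{3/2}\sqrt{\log n})$ neurons.

## 6. The depth of frugal threshold networks

For threshold neurons, one round can handle $n\log n$ neurons of the same level, provided we ask for less than freezing. Call a neuron *tame* if its output on $A\times B$ depends only on $a$.

Cut each level into batches of at most $n\log n$ neurons, with at most $d+N/\lfloor n\log n\rfloor$ batches in total. Consider a batch of $q$ neurons, and suppose that all earlier neurons are tame on a full state. Each neuron of the batch then performs a comparison $u(a)\ge w(b)$.

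Take the $K$-grid of each $u$ on $A$, with $K=\lceil5\log^3n\rceil$. Let $B_1$ be the largest set on which the cells of all $q$ numbers $w(b)$ are constant. Then $|B_1|\ge2^{-\lambda}|B|$ with $\lambda=q\log(2K)$.

Call a neuron *undecided at $a$* if its chosen cell is open and contains $u(a)$. On average over $a\in A$, at most $q/K\le n/(5\log^2n)$ neurons are undecided. Let $A_1$ be the set where at most $n/\log^2n$ are undecided. By Markov's inequality, $|A_1|\ge0.8|A|$.

Let $\varphi(a)$ be the set of undecided neurons, and let its list consist of their comparisons. On $A_1$, this function has at most $(q+1)^{n/\log^2n}\le2^{\delta n/2}$ values. Apply Lemma 4.2. In the new state the undecided neurons are the same for all $a$ and have constant outputs. The other neurons of the batch depend only on $a$. So the whole batch is tame.

After the last batch, one more round, with $\varphi$ equal to the network output and $\lambda=0$, makes the output constant on a full state. This is impossible for a solution. Hence the total expense allowed for these rounds must exceed $\ell$:

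$$4\Big(d+\frac N{\lfloor n\log n\rfloor}+1\Big)+\frac{N\log(2K)}{\delta n\log n}>\ell .$$

Together with (5) and Theorem 3.1, this proves the second result.

**Theorem 6.1.** *Every threshold network of size $N$ and depth $d$ that solves the travel maze problem satisfies*

$$N=\Omega(nL)\qquad\text{and}\qquad d+\frac{N\log\log n}{n\log n}=\Omega(L).$$

*Consequently, there are absolute constants $c,C>0$ such that*

$$N_{\rm thr}(d)=\begin{cases}\Theta(nL),&d>L,\\ \Omega(nL\log n/\log\log n),&d\le cL,\\ O(nL\log^2n),&d\ge C\log n\log L.\end{cases}$$

## 7. Conclusion and outlook

- The least size of a solution is $\Theta(nL)$ for threshold neurons and $\Theta(L\sqrt{n\log n})$ for rectifiers.
- Frugality forces depth. Attaining these sizes up to a constant factor takes depth $\Theta(L)$ and $Ln^{1/2+o(1)}$, respectively.

The lower bounds use only the fact that each input depends on a single stage. They therefore hold for any stage-by-stage encoding, including a pixel drawing of the maze with one strip for each stage.

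Much larger gains from depth are known for rectifier networks with real inputs [19], or with exact real outputs [20]. Here both the inputs and the output are Boolean. For Boolean functions, size–depth trade-offs are known for parity in threshold circuits [21], but they concern at most logarithmic depth. The closest precedent is the selection function, which looks up one entry of a table. Its complexity follows from [6, 10], up to logarithmic factors, and resembles that of a maze with a bounded number of stages. The counting in [6] can also give (5) when $L$ is polynomial in $n$. What Lemma 4.2 adds is that both size and depth must be paid again every few stages.

The depth bound in Theorem 6.1 has no counterpart for communication protocols. Zhang [9] showed that two parties who hold alternate stages can follow the guest in $O(\sqrt L)$ rounds with $O(nL\log\log n)$ bits. A threshold network with that many neurons still needs depth $\Omega(L)$. A party can choose what to report after learning where the guest is, whereas the input weights of a neuron are fixed in advance. The proof uses this when it chooses $B_1$ before fixing the position of the guest.

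Several questions remain open. At small depth, the threshold bounds differ by a factor $\log n\log\log n$ and the rectifier bounds by a factor $\log n$. Our constants are very large, and the proofs require a correct answer on every maze, so networks that err on a small fraction of mazes are not covered. The most frugal rectifier networks use exponentially large weights, and the curve for bounded precision may be different. Finally, the $r$-bounded problem of [1] contains the unrestricted problem on $r+1$ nodes. Our lower bounds therefore apply to it, for large $r$, with $n$ replaced by $r+1$. We do not know its size–depth curve when $r$ is much smaller than $n$.

## References

[1] A. N. Kirdin, S. V. Sidorov, N. Y. Zolotykh, Rosenblatt's first theorem and frugality of deep learning, arXiv:2208.13778 (2022).

[2] F. Rosenblatt, *Principles of Neurodynamics*, Spartan Books, 1962.

[3] H. D. Gröger, G. Turán, A linear lower bound for the size of threshold circuits, Bull. EATCS 50 (1993).

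[4] V. P. Roychowdhury, A. Orlitsky, K.-Y. Siu, Lower bounds on threshold and related circuits via communication complexity, IEEE Trans. Inform. Theory 40 (1994).

[5] G. Vardi, D. Reichman, T. Pitassi, O. Shamir, Size and depth separation in approximating benign functions with neural networks, arXiv:2102.00314 (2021).

[6] P. Koiran, VC dimension in circuit complexity, Proc. IEEE Conference on Computational Complexity, 1996.

[7] N. Nisan, A. Wigderson, Rounds in communication complexity revisited, SIAM J. Comput. 22 (1993).

[8] X. Mao, G. Yang, J. Zhang, Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing, arXiv:2411.10996 (2024).

[9] Z. Zhang, Settling nondeterministic communication complexity of graph connectivity, arXiv:2610.32346 (2026).

[10] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (2019).

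[11] M. Ajtai, J. Komlós, E. Szemerédi, Sorting in $c\log n$ parallel steps, Combinatorica 3 (1983).

[12] R. Raz, P. McKenzie, Separation of the monotone NC hierarchy, Combinatorica 19 (1999).

[13] M. Göös, T. Pitassi, T. Watson, Query-to-communication lifting for BPP, Proc. FOCS, 2017.

[14] B. Maurey, Construction de suites symétriques, C. R. Acad. Sci. Paris 288 (1979).

[15] L. M. Bregman, Some properties of nonnegative matrices and their permanents, Soviet Math. Dokl. 14 (1973).

[16] P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995).

[17] S. Meiser, Point location in arrangements of hyperplanes, Inform. and Comput. 106 (1993).

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989).

[19] M. Telgarsky, Benefits of depth in neural networks, arXiv:1602.04485 (2016).

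[20] N. Krishnan, E. Mossel, Depth lower bounds for ReLU networks with binary inputs, arXiv:2606.18540 (2026).

[21] R. Impagliazzo, R. Paturi, M. E. Saks, Size–depth tradeoffs for threshold circuits, SIAM J. Comput. 26 (1997).
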